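# BANDITS WITH A GOAL AND INDEPENDENT ARMS; A NEARLY OPTIMAL INDEX RULE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A gambler with fortune $k$ stakes one unit at a time on one of $K$ Bernoulli arms, hoping to attain a goal $G\le\infty$ without falling to $0$. The success probabilities are independent and have arbitrary prior distributions. Let $\Psi^*$ be the least possible probability of ruin.

We give each arm an index that depends only on its own posterior distribution. When $G=\infty$, pulling an arm of largest index, with ties broken in a fixed order, gives ruin probability at most $3\Psi^*\log(e/\Psi^*)$ and survival probability at least $(1-\Psi^*)^2/12$. This holds for all $K$, all $k$, and all priors. For finite $G$ the first bound holds with the extra factor $G/(G-k)$.

For $G=\infty$ we also show that no index depending only on an arm's posterior can remove the logarithm, and that an index which fails to preserve the strict order given by ours loses a power of $\Psi^*$ in the worst case. When $G=\infty$ and one arm is known and favorable, we find the limit, as $k\to\infty$, of the ratio of $\Psi^*$ to the ruin probability of that arm.

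*Key words and phrases:* Bandits with a goal, gambler's ruin, allocation indices, adjustment coefficient, optimal stopping, Bayesian sequential design.

## 1. Introduction

Each of $K$ arms adds one unit to a gambler's fortune when it succeeds and removes one unit when it fails. Arm $i$ succeeds with probability $\rho^i$. The variables $\rho^1,\dots,\rho^K$ are independent, with arbitrary distributions $R^1,\dots,R^K$ on $[0,1]$, and given their values all outcomes are independent. At each stage the gambler chooses an arm in the light of what he has seen.

His fortune after $t$ pulls is $k_t$. It starts at an integer $k$, and play ends at $0$ (ruin) or at $G$, where $0<k<G\le\infty$ and $G$ is an integer if finite. Let $\Psi^*$ denote the infimum, over all strategies, of the probability of ruin.

When the objective is an expected geometrically discounted sum, a problem with independent arms separates into one-armed problems. Each arm has an index, and an arm of largest index should be pulled. Our question is how far this remains true for a gambler with a goal. The arms now draw on a common fortune, so the value of an experiment with one depends on what has been won or lost with the others.

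**DEFINITION 1.1.** An *index* is an extended real function $I$ on the distributions on $[0,1]$. The *$I$-rule* pulls the lowest-numbered arm among those whose posterior distribution maximizes $I$. Its probability of ruin is $\Psi_I$.

Such a rule makes no use of $k$ or $G$. The following example suggests what this must cost. Throughout, $\lambda_\theta=1/(1+e^{-\theta})$ is the probability with log odds $\theta$, and
$$f(u)=u\{1+\log(1/u)\},\qquad f(0)=0 .$$
The function $f$ is increasing and concave on $[0,1]$.

**EXAMPLE 1.1.** Let $G=\infty$ and $0<\theta<\theta'<\theta''$. One arm has the known success probability $\lambda_\theta$, and using it alone gives ruin probability $u=e^{-\theta k}$. There are also $k$ unknown arms, each having success probability either $0$ or $\lambda_{\theta''}$, with prior mean $1-e^{-\theta'}$. Suppose the gambler tries each unknown arm once until one succeeds, and then keeps that arm. He is ruined with probability
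$$e^{-\theta'k}+\sum_{j=0}^{k-1}e^{-\theta'j}(1-e^{-\theta'})e^{-\theta''(k-j+1)}. \tag{1.1}$$

For fixed parameters and large $k$ this is smaller than $u$ by an exponential factor. A good index must therefore prefer the unknown arms. But if $k$ is fixed and $\theta',\theta''\downarrow\theta$, then (1.1) tends to $u\{1+k(1-e^{-\theta})e^{-\theta}\}$, which is nearly $f(u)$ when $\theta$ is small. ∎

We shall exhibit an index for which this example is, up to a constant, the worst that can happen. Consider a single arm with prior $R$, and let $S_n$ be the net gain from its first $n$ pulls.

**DEFINITION 1.2.** For $\theta>0$ let
$$V(\theta,R)=\inf_\tau E\,e^{-\theta S_\tau},$$
where $\tau$ ranges over bounded stopping times, including $\tau=0$. The *ruin index* of $R$ is
$$\Gamma(R)=\sup\{\theta>0:V(\theta,R)<1\},\qquad \sup\emptyset=0 .$$

Thus $\Gamma(R)$ is the supremum of the adjustment (Lundberg) coefficients of the gambles obtainable by pulling the arm for a while and then stopping. Put
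$$\Phi(\theta)=\prod_{i=1}^K V(\theta,R^i),\qquad M=\sup_{\theta>0}e^{-\theta k}\Phi(\theta). \tag{1.2}$$
Our main result is that, for all $K$, $k$, $G$, and priors,
$$(1-k/G)\,M\ \le\ \Psi^*\ \le\ \Psi_\Gamma\ \le\ 3f(M). \tag{1.3}$$
So, as long as $k/G$ stays away from $1$, one-armed stopping problems determine $\Psi^*$ to within a logarithmic factor, and the $\Gamma$-rule is optimal to within the same factor. The upper bound is informative when ruin is unlikely. For $G=\infty$ we complement it by $1-\Psi_\Gamma\ge(1-\Psi^*)^2/12$.

Bandits with a goal were introduced by Berry and Fristedt (1980a), who interpreted the fortune as the condition of a patient and the arms as treatments. They considered one known and one unknown arm, and found optimal strategies for three classes of priors. Berry and Fristedt (1980b) studied two dependent arms. Perotto, Bourgais, Silva, and Vercouter (2019) raised the question of ruin with many arms. Riou, Honda, and Sugiyama (2022) treated it without a prior and obtained strategies that are optimal in a Pareto sense. We know of no earlier rule shown to be near the Bayes optimum for ruin uniformly in the priors and the number of arms.

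The index theorem for discounted sums is due to Gittins and Jones (1974). We borrow the use of products of one-armed functions from Whittle (1980), and the running minimum of an index from Weber (1992). The lower bound in (1.3) is a Lagrangian relaxation in the spirit of Whittle (1988). The closest index theorem is that of Denardo, Park, and Rothblum (2007), for exponential utility with a given coefficient of risk aversion. In our problem no coefficient is given, and the coefficient itself serves as the index. For a single gamble, the reciprocal of the adjustment coefficient is the riskiness of Aumann and Serrano (2008). An approximately optimal index for learning with a fixed budget of pulls was found by Goel, Khanna, and Null (2009).

Section 2 collects properties of $V$ and $\Gamma$, and Section 3 proves the lower bound. Section 4 contains the principal one-armed estimate, which is used in Section 5 to prove the upper bounds. Section 6 shows that other indices can do no better than $f$ for small ruin probabilities. Section 7 treats large fortunes and returns to the case of one known arm. We do not consider dependent arms or the problem with no ruin level.

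## 2. Preliminaries

In this section there is one arm, with success probability $\rho$ and prior $R$. Let $\mathcal F_n$ be generated by its first $n$ outcomes, let $R_n$ be the posterior, and write $V_n(\theta)=V(\theta,R_n)$ and $V(\theta)=V_0(\theta)$. The subscript in $P_\rho$ and $E_\rho$ indicates conditioning on $\rho$. As in Berry and Fristedt (1980a), $\sigma R$ and $\varphi R$ are the posteriors after a success and after a failure. Terms involving an outcome of probability zero are to be omitted.

Let $p=p(R)$ be the mean of $R$, and put
$$b=\log\frac{\rho}{1-\rho}\in[-\infty,\infty],\qquad m(\theta,x)=xe^{-\theta}+(1-x)e^{\theta}.$$
Then $m(\theta,x)-1=(e^\theta-e^{-\theta})(\lambda_\theta-x)$. For a bounded stopping time $\tau$, the function $h(\rho)=E_\rho e^{-\theta S_\tau}$ satisfies
$$h(\rho)-1=\{m(\theta,\rho)-1\}\,E_\rho\sum_{n<\tau}e^{-\theta S_n}. \tag{2.1}$$
In particular, $h\ge1$ where $b\le\theta$, and $h\le1$ where $b\ge\theta$.

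**LEMMA 2.1.** For $\theta>0$ and $n\ge1$,
$$V(\theta,R)=\min\{1,\ pe^{-\theta}V(\theta,\sigma R)+(1-p)e^{\theta}V(\theta,\varphi R)\}, \tag{2.2}$$
$$V(\theta,R)\ge pV(\theta,\sigma R)+(1-p)V(\theta,\varphi R), \tag{2.3}$$
$$P(b\le\theta)\le V(\theta,R)\le n(1-p)e^\theta+e^{-n\theta}. \tag{2.4}$$
Moreover, $V(\theta,R)<1$ if and only if $\theta<\Gamma(R)$, and
$$\log\frac p{1-p}\le\Gamma(R)\le\log\frac1{1-p}, \tag{2.5}$$
$$\Gamma(\varphi R)\le\Gamma(R)\le\Gamma(\sigma R). \tag{2.6}$$

**PROOF.** Conditioning on the first outcome gives (2.2). As an infimum of linear functions, $V$ is concave in $R$, and this gives (2.3). The left side of (2.4) follows from (2.1). For the right side, stop at the first failure or at time $n$, whichever comes first.

The function $V(\cdot,R)$ is an infimum of continuous functions, so it is upper semicontinuous. By Jensen's inequality, $V(\theta')\le V(\theta)^{\theta'/\theta}$ for $\theta'<\theta$. Hence $\{\theta:V(\theta)<1\}=(0,\Gamma(R))$.

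Taking $\tau=1$ gives the left side of (2.5). If $\tau$ equals $n$ on the sequence consisting only of failures, then
$$Ee^{-\theta S_\tau}\ge e^{n\theta}E(1-\rho)^n\ge\{e^\theta(1-p)\}^n,$$
which gives the right side.

Finally, $(\rho-\lambda_\theta)(h-1)\le0$ by (2.1). Therefore
$$E[\rho(h-1)]\le\lambda_\theta E[h-1],\qquad (1-\lambda_\theta)E[h-1]\le E[(1-\rho)(h-1)].$$
The first inequality shows that $\theta<\Gamma(R)$ implies $\theta<\Gamma(\sigma R)$. The second shows that $\theta<\Gamma(\varphi R)$ implies $\theta<\Gamma(R)$. ∎

By (2.4) and (2.5), a known arm has index $b\vee0$. An arm known to have $\rho=1$ makes $M=\Psi^*=\Psi_\Gamma=0$. We set this trivial prior aside, so all initial indices are finite.

**DEFINITION 2.1.** The *level* of the arm at time $n$ is $\gamma_n=\min_{l\le n}\Gamma(R_l)$. Its *final level* is $\kappa=\lim\gamma_n$. Let
$$\tau(\theta)=\inf\{n:\gamma_n\le\theta\},\qquad \tau(\theta-)=\inf\{n:\gamma_n<\theta\}.$$

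By Lemma 2.1, $V_n(\theta)$ is a supermartingale and equals $1$ at time $\tau(\theta)$. Also, $e^{-\theta S_n}V_n(\theta)$ is a submartingale, and it is a martingale when stopped at $\tau(\theta)$.

**LEMMA 2.2.**

(i) $\kappa\le b\vee0$ almost surely.

(ii) $V(\cdot,R)$ is nondecreasing and right continuous.

(iii) The process $e^{-\theta S_n}V_n(\theta-)$, stopped at $\tau(\theta-)$, is a martingale, and $V_n(\theta-)=1$ at time $\tau(\theta-)$. Furthermore,
$$\begin{aligned}P(\kappa\le\theta\mid\mathcal F_n)&\le V_n(\theta) &&\text{for } n\le\tau(\theta),\\ P(\kappa<\theta\mid\mathcal F_n)&\le V_n(\theta-) &&\text{for } n\le\tau(\theta-),\end{aligned} \tag{2.7}$$
$$E[e^{-\theta S_\zeta};\ \zeta<\infty]\le V(\theta)\quad\text{for }\zeta=\tau(\theta)\text{ and }\zeta=\tau(\theta-). \tag{2.8}$$

**PROOF.** (i) For $\tau\ge1$, (2.1) gives $h-1\ge(m(\theta,\rho)-1)^+-1_{\{b>\theta\}}$. Hence $\Gamma(R_n)\le\theta$ whenever
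$$E[(m(\theta,\rho)-1)^+\mid\mathcal F_n]\ge P(b>\theta\mid\mathcal F_n).$$
On $\{b<\theta\}$ the left side has a positive limit and the right side tends to $0$, by martingale convergence. Apply this to all rational $\theta>0$.

(ii) Let $\tau=\tau(\theta)$ and $0<\theta'<\theta$. Optional stopping gives $P(\tau<\infty)\le V(\theta)$ and $E[e^{-\theta S_\tau};\tau<\infty]\le V(\theta)$. By Hölder's inequality,
$$E[e^{-\theta'S_\tau};\tau<\infty]\le V(\theta).$$
On $\{\tau=\infty\}$ we have $b\ge\theta$ by (i), so $e^{-\theta'S_n}1_{\{\tau>n\}}\to0$ almost surely. These variables are uniformly integrable, because (2.4) gives
$$E[e^{-\theta S_n};\tau>n]\le E[e^{-\theta S_n}V_n(\theta);\tau>n]+E[e^{-\theta S_n};b>\theta]\le2 .$$
Using the stopping times $\tau\wedge n$, we obtain $V(\theta')\le V(\theta)$. A nondecreasing upper semicontinuous function is right continuous.

(iii) If $n<\tau(\theta-)$, then $n<\tau(\theta')$ for all $\theta'<\theta$. Letting $\theta'\uparrow\theta$ in the one-step martingale identity gives the first assertion. At time $\tau(\theta-)$ the index is less than $\theta$, so $V_n(\theta-)=1$. Optional stopping now gives (2.8).

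It also gives $P(\tau(\theta')<\infty\mid\mathcal F_n)\le V_n(\theta')$ for $n<\tau(\theta')$. Letting $\theta'\downarrow\theta$ and $\theta'\uparrow\theta$ proves (2.7) before the respective stopping times. At those times the right sides equal $1$. ∎

**LEMMA 2.3.** Let $A$ be $\{\kappa\ge c\}$ or $\{\kappa>c\}$. For $R$-almost every $\rho$ the following holds. If $y$ is nonnegative and nonincreasing and $y(S_n)$ is a $P_\rho$-supermartingale, then so is $y(S_n)P_\rho(A\mid\mathcal F_n)$.

**PROOF.** For $\rho=0$ or $1$ the outcomes are deterministic and there is nothing to prove. Otherwise, change one outcome in a sequence from a failure to a success. Since $\sigma$ and $\varphi$ commute, each later posterior changes from some $\varphi R'$ to $\sigma R'$. By (2.6), $\kappa$ does not decrease.

Thus the martingale $P_\rho(A\mid\mathcal F_{n+1})$ is nondecreasing in the last outcome, while $y(S_{n+1})$ is nonincreasing in it. Their conditional covariance given $\mathcal F_n$ is therefore at most $0$. ∎

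## 3. Arbitrary Strategies; a Lower Bound

Let $\Phi_t(\theta)$ be the product in (1.2), formed from the posteriors after $t$ pulls in all. By independence, a pull changes only one factor.

**THEOREM 3.1.** For every $\theta>0$,
$$\Psi^*\ \ge\ \Phi(\theta)\,\frac{e^{-\theta k}-e^{-\theta G}}{1-e^{-\theta G}} . \tag{3.1}$$
Consequently $\Psi^*\ge(1-k/G)M$.

**PROOF.** Under any strategy, $e^{-\theta k_t}\Phi_t(\theta)$ is a submartingale by (2.2), and $\Phi_t(\theta)$ is a supermartingale by (2.3). Hence
$$N_t=(e^{-\theta k_t}-e^{-\theta G})\,\Phi_t(\theta),$$
stopped when play ends, is a submartingale with values in $[0,1]$. Its limit is $0$ if $G$ is reached, and is at most $1-e^{-\theta G}$ in case of ruin.

We claim that the limit is almost surely $0$ if play never ends. Fix $\delta>0$. When $N_t\ge\delta$, the fortune is at most some integer $B=B(\theta,\delta)$, and every factor of $\Phi_t(\theta)$ is at least $\delta$. By (2.4), every arm then has conditional probability of failure at least some $\eta=\eta(\theta,\delta)>0$. So, with conditional probability at least $\eta^B$, either play ends or $N$ falls below $\delta$ within $B$ further pulls. It follows that, almost surely, play cannot continue forever with $N_t\ge\delta$ from some time on. This proves the claim, and hence (3.1).

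The last assertion follows from $(1-e^{-\theta(G-k)})/(1-e^{-\theta G})\ge1-k/G$. ∎

**REMARK.** The proof also applies to countably many arms, provided all the priors have index at most $\theta$. Arms not yet pulled then contribute the factor $1$.

## 4. The Runs of a Single Arm

The argument for (3.1) replaces $\Phi_t(\theta)$ by $1$ at the moment of ruin. This overlooks the possibility of being ruined while using an arm that looks good. We now estimate that effect for one arm. The estimate must be small enough to be summed over any number of arms.

**DEFINITION 4.1.** Put $n_1=0$. If $n_r<\infty$, put $\ell_r=\gamma_{n_r}$ and $n_{r+1}=\tau(\ell_r-)$. The pulls after time $n_r$, up to and including time $n_{r+1}$, form the $r$th *run* of the arm, and $\ell_r$ is the level of that run.

A run may be infinite. For a run of positive level, define
$$W^r_n=e^{-\ell_rS_n}\{1-V_n(\ell_r-)\},\qquad n_r\le n\le n_{r+1}.$$
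A process evaluated at an infinite time is taken to be $0$. Let
$$C_r=\sup_\xi E[W^r_\xi\mid\mathcal F_{n_r}],$$
the supremum being over stopping times $\xi$ with $n_r\le\xi\le n_{r+1}$. Define a measure on $(0,\infty)$ by
$$\nu(B)=E\sum_{r:\ n_r<\infty}C_r1_{\{\ell_r\in B\}} .$$
It is purely atomic, since there are only countably many posteriors.

**PROPOSITION 4.1.** For $0<c\le\theta$,
$$\nu(\{\theta\})\le V(\theta),\qquad \nu([c,\theta])\le2\{V(\theta)-P(\kappa<c)\}. \tag{4.1}$$
Consequently $\nu$ has total mass at most $2$, and
$$\int_{[c,\infty)}\frac{d\nu}{V}\le2\log\frac1{P(\kappa<c)},\qquad \int_{(c,\infty)}\frac{d\nu}{V}\le2\log\frac1{P(\kappa\le c)} . \tag{4.2}$$

The proof rests on the following lemma.

**LEMMA 4.1.** Let $0<c\le\theta$ and $A=\{\kappa\ge c\}$. The process
$$D_n=e^{-\theta S_n}\{P(A,\ b\ge\theta\mid\mathcal F_n)-1+V_n(\theta-)\},$$
stopped at $\zeta=\tau(\theta-)$, is a nonnegative supermartingale. In particular,
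$$E[e^{-\theta S_\zeta};\ \zeta<\infty,\ A,\ b\ge\theta]+P(A,\ b<\theta)\le V(\theta-)-P(\kappa<c). \tag{4.3}$$

**PROOF.** For $n\le\zeta$, (2.7) and Lemma 2.2(i) give
$$1-V_n(\theta-)\le P(\kappa\ge\theta\mid\mathcal F_n)\le P(A,\ b\ge\theta\mid\mathcal F_n).$$
Hence $D_n\ge0$.

Let $n<\zeta$ and write $m=m(\theta,\rho)$. The last term of $D_n$ is a martingale. To the first term apply the covariance inequality from the proof of Lemma 2.3. This gives
$$\begin{aligned}e^{\theta S_n}E[D_{n+1}-D_n\mid\mathcal F_n]&\le E[(m-1)1_A1_{\{b\ge\theta\}}\mid\mathcal F_n]-E[m-1\mid\mathcal F_n]\\ &=-E[(m-1)1_A1_{\{b<\theta\}}\mid\mathcal F_n]-E[(m-1)1_{A^c}\mid\mathcal F_n].\end{aligned}$$

The first expectation in the last line is nonnegative, because $m>1$ where $b<\theta$. For the second, note that $A^c=\{\tau(c-)<\infty\}$ and $\tau(c-)>n$. At time $\tau(c-)$ the index is less than $\theta$, so by (2.5) the posterior mean of $m$ is at least $1$. Conditioning at that time shows that the second expectation is nonnegative too.

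Optional stopping gives $E[D_\zeta;\zeta<\infty]\le D_0$, which is (4.3). ∎

**PROOF OF PROPOSITION 4.1.** A run of level $\theta$ begins at time $\tau(\theta)$. During it, by (2.4), $W^r_n$ is dominated by the supermartingale $e^{-\theta S_n}P(b\ge\theta\mid\mathcal F_n)$. So $C_r\le e^{-\theta S_{\tau(\theta)}}$, and (2.8) gives the first part of (4.1).

For the second part, let $A=\{\kappa\ge c\}$. For a run with $\ell_r\ge c$, put
$$Y^r_n=1_{\{b\ge\ell_r\}}\min\{e^{-\ell_rS_n},e^{-bS_n}\}\,P_\rho(A\mid\mathcal F_n),\qquad n_r\le n\le n_{r+1},$$
and put $Y^r=0$ for other runs. When $\rho=1$, read $e^{-bS_n}$ as $1_{\{n=0\}}$. We use two properties of these variables.

(a) Given $\rho$, $Y^r$ is a nonnegative supermartingale during the run. This follows from Lemma 2.3, since a minimum of supermartingales is a supermartingale. Also $E_\rho Y^r_{n_r}\le1$, by comparison with $e^{-bS_n}$.

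(b) If $\ell_r\le b$, then $Y^{r+1}_{n_{r+1}}\le Y^r_{n_{r+1}}$. Indeed, when $S_n\ge0$ the minimum is $e^{-bS_n}$, which does not involve the level. When $S_n\le0$ it is $e^{-\ell_rS_n}$, which does not increase when the level is lowered.

We first show that, in a run of level $\ell=\ell_r\ge c$,
$$W^r_n\le P(n_{r+1}=\infty\mid\mathcal F_n)+E[Y^r_n-Y^r_{n_{r+1}}\mid\mathcal F_n]. \tag{4.4}$$
The last term is nonnegative by (a). If $S_n\ge0$, or if $n=n_{r+1}$, then Lemma 2.2(iii) already gives
$$W^r_n\le P(n_{r+1}=\infty\mid\mathcal F_n). \tag{4.5}$$

Otherwise, let $\eta$ be the first time after $n$ at which $S$ equals $0$ or the run ends. For $n\le l\le\eta$ we have $S_l\le0$. Hence $E[Y^r_l\mid\mathcal F_l]-W^r_l$ is the process $D_l$ of Lemma 4.1, with $\theta=\ell$. By optional stopping,
$$W^r_n\le E[W^r_\eta+Y^r_n-Y^r_\eta\mid\mathcal F_n].$$
Now apply (4.5) at time $\eta$, and (a) between $\eta$ and $n_{r+1}$. This proves (4.4).

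The right side of (4.4) is a nonnegative supermartingale during the run. Therefore
$$C_r\le P(n_{r+1}=\infty\mid\mathcal F_{n_r})+E[Y^r_{n_r}-Y^r_{n_{r+1}}\mid\mathcal F_{n_r}]. \tag{4.6}$$
Fix $\theta>c$, sum (4.6) over the runs with level in $[c,\theta)$, and take expectations. At most one run is infinite, and its level is $\kappa$. So the first terms contribute at most
$$P(c\le\kappa<\theta)\le V(\theta-)-P(\kappa<c).$$

For the second terms, condition on $\rho$. Let $s$ be the first run whose level is both less than $\theta$ and at most $b$. Earlier runs contribute nothing. By (b), every partial sum of the remaining differences is at most $Y^s_{n_s}$, taken to be $0$ if there is no such run. There are three cases.

- If $b\ge\theta$, then $n_s=\zeta=\tau(\theta-)$. Since $\ell_s<\theta\le b$, we have $Y^s_{n_s}\le e^{-\theta S_\zeta}P_\rho(A\mid\mathcal F_\zeta)$.
- If $c\le b<\theta$, then $E_\rho Y^s_{n_s}\le P_\rho(A)$, because $e^{-bS_n}P_\rho(A\mid\mathcal F_n)$ is a supermartingale.
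- If $b<c$, then every $Y^r$ vanishes.

Thus the second terms contribute at most the left side of (4.3). Altogether,
$$\nu([c,\theta))\le2\{V(\theta-)-P(\kappa<c)\}.$$
Taking limits from the right in $\theta$ completes the proof of (4.1).

To prove (4.2), we may suppose that $P(\kappa<c)>0$. Put $H(\theta)=P(\kappa<c)+\tfrac12\nu([c,\theta])$ for $\theta\ge c$, and $H(c-)=P(\kappa<c)$. This function is nondecreasing and right continuous, and $H\le V\le1$. Hence
$$\int_{[c,\infty)}\frac{d\nu}V\le2\int_{[c,\infty)}\frac{dH}H\le2\log\frac1{P(\kappa<c)} .$$
Applying the first inequality of (4.2) at points $c'\downarrow c$ gives the second. ∎

## 5. The Index Rule; General Theory

We now prove the main results.

**THEOREM 5.1.** For all $K$, all independent priors, and $0<k<G\le\infty$,
$$\Psi_\Gamma\ \le\ 3f(M)\ \le\ \frac{3}{1-k/G}\,f(\Psi^*).$$

**THEOREM 5.2.** If $G=\infty$, then
$$1-\Psi_\Gamma\ \ge\ \frac{(1-M)^2}{12}\ \ge\ \frac{(1-\Psi^*)^2}{12}.$$

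In each theorem the second inequality follows from Theorem 3.1, together with the concavity and monotonicity of $f$ in the case of Theorem 5.1. The $\Gamma$-rule does not depend on $G$, and stopping at a finite goal can only reduce its probability of ruin. We may therefore take $G=\infty$. It is convenient to let the pulls continue after the time $T$ of ruin. A superscript $i$ on $S$, $V$, $\tau$, $\kappa$, or $\nu$ refers to arm $i$.

**LEMMA 5.1.** The $\Gamma$-rule plays each run without interruption, and the levels of successive runs do not increase. When it begins a run of arm $i$ with level $\ell$, it has pulled arm $j$ exactly $\tau^j(\ell-)$ times if $j<i$, and exactly $\tau^j(\ell)$ times if $j>i$.

**PROOF.** Initially each arm's index equals its level. An arm selected at level $\ell$ remains selected while its index is at least $\ell$. When the index falls below $\ell$, the run ends, and once more each arm's index equals its level. This proves the first sentence.

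Now suppose arm $i$ begins a run of level $\ell$. An arm $j<i$ has level less than $\ell$, and its earlier runs had levels at least $\ell$. An arm $j>i$ has level at most $\ell$. Its earlier runs had levels greater than $\ell$, since they were preferred to arm $i$. ∎

Let $T(\theta)$ be the first time at which every arm has index at most $\theta$. It is the starting time of the first run with level at most $\theta$. If ruin occurs during a run of level $\ell>0$, let
$$\Delta=V(\ell-,R'),$$
where $R'$ is the posterior at time $T$ of the arm just pulled. We split the probability of ruin by writing $1=\Delta+(1-\Delta)$.

**LEMMA 5.2.** For $\beta\ge0$,
$$E[\Delta;\ T<\infty,\ T\le T(\beta)]+E[e^{-\beta k_{T(\beta)}};\ T(\beta)<T]\le\int_\beta^\infty ke^{-\theta k}\Phi(\theta)\,d\theta .$$

**PROOF.** In this proof, number the runs of all arms in the order played. Let their starting times be $0=t_1<t_2<\cdots$ and their levels be $\ell_1\ge\ell_2\ge\cdots$. Write $x_r=k_{t_r}$, and let $E_r$ denote expectation given the history at time $t_r$. On $\{t_r<T,\ \ell_r>\beta\}$, Lemma 2.2(iii) and optional stopping give
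$$e^{-\ell_rx_r}\ge E_r[\Delta;\ \text{ruin in run }r]+E_r[e^{-\ell_rx_{r+1}};\ t_{r+1}<T].$$

We sum these inequalities, using
$$e^{-(\ell_{r+1}\vee\beta)x}-e^{-\ell_rx}=\int_{\ell_{r+1}\vee\beta}^{\ell_r}xe^{-\theta x}d\theta,\qquad e^{-(\ell_1\vee\beta)k}=\int_{\ell_1\vee\beta}^\infty ke^{-\theta k}d\theta .$$
Since $T(\theta)=t_{r+1}$ for $\ell_{r+1}\le\theta<\ell_r$, and $T(\theta)=0$ for $\theta\ge\ell_1$, the left side in the lemma is at most
$$\int_\beta^\infty E[k_{T(\theta)}e^{-\theta k_{T(\theta)}};\ T(\theta)<T]\,d\theta. \tag{5.1}$$

Fix $\theta$. An arm pulled before time $T(\theta)$ has a posterior $R$ with $\Gamma(R)>\theta$. Put
$$\alpha_+=pe^{-\theta}V(\theta,\sigma R),\qquad \alpha_-=(1-p)e^\theta V(\theta,\varphi R).$$
By (2.2) and (2.3),
$$\alpha_++\alpha_-=V(\theta,R)\ge e^\theta\alpha_++e^{-\theta}\alpha_-.$$
Hence $\alpha_-\ge e^\theta\alpha_+\ge\alpha_+$, and so $(x+1)\alpha_++(x-1)\alpha_-\le xV(\theta,R)$. Thus $k_te^{-\theta k_t}\Phi_t(\theta)$, stopped at $T\wedge T(\theta)$, is a nonnegative supermartingale. Since $\Phi_t(\theta)=1$ at $t=T(\theta)$, the integrand in (5.1) is at most $ke^{-\theta k}\Phi(\theta)$. ∎

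**LEMMA 5.3.** For a Borel set $B\subset(0,\infty)$, let $Q^i(B)$ be the event that ruin occurs during a run of arm $i$ with level in $B$. Then
$$E[1-\Delta;\ Q^i(B)]\le\int_Be^{-\theta k}\prod_{j\ne i}V^j(\theta)\,\nu^i(d\theta)\le M\int_B\frac{d\nu^i}{V^i}.$$

**PROOF.** Consider the $r$th run of arm $i$. Let $\ell$ be its level, and let $Z$ be the net gain from the other arms when it begins. If ruin occurs at the $n$th pull of arm $i$, within this run, then $k+Z+S^i_n=0$, and so
$$1-\Delta=e^{-\ell(k+Z)}W^r_n .$$
Given the history at the start of the run, its expected contribution is therefore at most $e^{-\ell(k+Z)}C_r$.

Both $\ell$ and $C_r$ are functions of the outcomes of arm $i$. Condition on the whole sequence of those outcomes. By Lemma 5.1, independence, and (2.8), the conditional expectation of $e^{-\ell Z}$, over the event that the run is played, is at most $\prod_{j\ne i}V^j(\ell)$. Summing over $r$ gives the first inequality. The second follows from (1.2), since $V^i>0$ at the atoms of $\nu^i$ by (4.1). ∎

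Lemma 5.3 will be used only for runs of sufficiently high level. The next lemma chooses the place to stop.

**LEMMA 5.4.** Let $M<a<1$. There are $c>0$ and $J\in\{1,\dots,K\}$ with the following properties. Put $B^j=[c,\infty)$ for $j\le J$ and $B^j=(c,\infty)$ for $j>J$. Put $A^j=\{\kappa^j\in B^j\}$ and $\pi_j=1-P(A^j)$. Then
$$\prod_j\pi_j\ \le\ a\ \le\ P(\kappa^J\le c)\prod_{j\ne J}\pi_j,\qquad e^{-ck}\le M/a. \tag{5.2}$$
Call a run of arm $j$ *late* if its level is not in $B^j$. If a late run is ever played, then none of the events $A^j$ occurs.

**PROOF.** The function $\Pi(\theta)=\prod_jP(\kappa^j\le\theta)$ is nondecreasing and right continuous, and equals $1$ for large $\theta$. By (2.7),
$$\Pi(\theta)\le\Phi(\theta)\le Me^{\theta k}\qquad(\theta>0).$$
Hence $c=\min\{\theta:\Pi(\theta)\ge a\}$ is positive, $e^{-ck}\le M/a$, and $\Pi(c-)\le a\le\Pi(c)$.

In the product $\Pi(c)$, replace $P(\kappa^j\le c)$ by $P(\kappa^j<c)$ for $j=1,2,\dots$ in turn. Let $J$ be the first step after which the product is at most $a$. This gives (5.2).

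A late run either has level less than $c$, or has level $c$ and belongs to an arm numbered above $J$. In both cases, when it begins, all arms have level at most $c$, and arms $1,\dots,J$ have level less than $c$. ∎

**PROOF OF THEOREM 5.1.** We may assume $M<1$. Since $e^{-\theta k}\Phi(\theta)\le M\wedge e^{-\theta k}$, the integral in Lemma 5.2 with $\beta=0$ is at most $f(M)$. Hence
$$\Psi_\Gamma\le f(M)+E[1-\Delta;\ \text{ruin during a run of positive level}].$$
Take $a\in(M,1)$, with $c$ and $J$ as in Lemma 5.4, and divide the runs into three groups.

- Late runs contribute at most $\prod_j\pi_j\le a$.
- A run of arm $J$ with level exactly $c$ contributes at most $M$, by Lemma 5.3 and the first part of (4.1).
- By Lemma 5.3, (4.2), and (5.2), all the other runs together contribute at most
$$2M\Big\{\log\frac1{P(\kappa^J\le c)}+\sum_{j\ne J}\log\frac1{\pi_j}\Big\}\le2M\log\frac1a .$$

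Letting $a\downarrow M$ gives $\Psi_\Gamma\le f(M)+2M+2M\log(1/M)=3f(M)$. ∎

**PROOF OF THEOREM 5.2.** Assume $M<1$. Put $\varepsilon=(1-M)/6$, and apply Lemma 5.4 with $a=1-\varepsilon$. Let $O^i$ be the event that $A^i$ occurs and no other $A^j$ does.

Let $v^j_t$ be the value of $V(c-,\cdot)$ if $j\le J$, and of $V(c,\cdot)$ if $j>J$, at the posterior of arm $j$ at time $t$. Let $q^i_t$ be the conditional probability of $A^i$ at that time. Consider
$$N_t=e^{-ck_t}\,q^i_t\prod_{j\ne i}v^j_t ,$$
stopped when the first late run begins. This is a nonnegative supermartingale. For pulls of an arm $j\ne i$, this follows from the martingale properties in Section 2. For pulls of arm $i$, it follows from Lemma 2.3, since on $A^i$ the log odds of that arm are almost surely at least $c$.

On $O^i$ no late run is played. If ruin occurs before any pull of a late run, then by independence and (2.7) the conditional probability of $O^i$ at time $T$ is at most $N_T$. Therefore
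$$P(O^i,\ T<\infty)\le N_0\le(1-\pi_i)M/a .$$
The events $O^i$ are disjoint, so
$$1-\Psi_\Gamma\ge\sum_i(1-\pi_i)\Big(\prod_{j\ne i}\pi_j-\frac Ma\Big)^+ .$$

If $\pi_J\le a$, the term $i=J$ is at least $(1-a)(a-M/a)$, by (5.2). If $\pi_J>a$, each of the products is at least $a^2$, while $\sum_i(1-\pi_i)\ge1-\prod_i\pi_i\ge1-a$. In either case,
$$1-\Psi_\Gamma\ge(1-a)(a^3-M)\ge\varepsilon(1-M-3\varepsilon)=(1-M)^2/12 .\qquad ∎$$

**REMARK.** Berry and Fristedt count a play as successful only if the fortune reaches or tends to $G$. For the $\Gamma$-rule this is almost surely the same as avoiding ruin. By (2.6), the rule stays with an arm that has just succeeded, so an arm with $\rho^i=1$ is never left once pulled. If no such arm is pulled then, given the success probabilities, the chance of failure at each pull is bounded away from $0$. The fortune then cannot visit a bounded set infinitely often without ruin.

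The constants in (1.3) do not involve $K$. The next result is therefore immediate, on noting that the supremum in it is convex, hence continuous, in $\alpha>0$.

**COROLLARY 5.1.** Let all $K$ arms have the same prior $R$. Suppose that $K\to\infty$, that $k/K\to\alpha\in(0,\infty)$, and that $k/G$ stays bounded away from $1$. Then both $K^{-1}\log\Psi^*$ and $K^{-1}\log\Psi_\Gamma$ converge to
$$\sup_{\theta>0}\{\log V(\theta,R)-\alpha\theta\}.$$

## 6. Other Index Rules

Throughout this section $G=\infty$. For an index $I$ and $0<u<1$, let
$$w_I(u)=\sup\{\Psi_I:\Psi^*\le u\},$$
the supremum being over all $K$, all $k$, and all independent priors. Say that $I$ *respects* $\Gamma$ if $\Gamma(R)>\Gamma(R')$ implies $I(R)>I(R')$.

**THEOREM 6.1.**

(i) If $I$ respects $\Gamma$, then $w_I(u)\ge f(u)$ for all $u\in(0,1)$.

(ii) If $I$ does not respect $\Gamma$, there is $\alpha<1$ such that $w_I(u)\ge u^\alpha$ for all sufficiently small $u$.

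**PROOF.** (i) Use Example 1.1 with $\theta=k^{-1}\log(1/u)$, so that $\Psi^*\le u$. Let $R$ be the prior of an unknown arm.

The posterior $\sigma R$ is concentrated at $\lambda_{\theta''}$. Hence $\Gamma(\sigma R)=\theta''$, and $V(s,\sigma R)=0$ for $s<\theta''$. By (2.2), $V(s,R)\le e^{s-\theta'}<1$ for $s<\theta'$. Together with (2.5), this gives $\Gamma(R)=\theta'$. A failure strictly lowers the mean, so $\Gamma(\varphi R)<\theta'$ by (2.5). The known arm has index $\theta<\theta'$.

The $I$-rule therefore follows the strategy of the example, and $\Psi_I$ equals (1.1). Let $\theta',\theta''\downarrow\theta$, and then let $k\to\infty$ with $u$ fixed.

(ii) Suppose $\Gamma(R')<\theta_1<\theta_2<\Gamma(R)$ and $I(R')\ge I(R)$. Fix $k$. Take $N$ arms with prior $R'$, followed by $N$ arms with prior $R$. For large $N$, Lemma 2.2(ii) gives
$$M\le\max\{V(\theta_2,R)^N,\ e^{-\theta_2k}\}=e^{-\theta_2k}.$$
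So $\Psi^*\le3f(e^{-\theta_2k})$ by Theorem 5.1.

At each of the first $N$ stages an unused arm with prior $R'$ is available. During those stages the $I$-rule acts as it would with infinitely many arms, all having prior $R'$. In that problem its ruin probability is at least $e^{-\theta_1k}$, by the remark after Theorem 3.1. Hence $\liminf_{N\to\infty}\Psi_I\ge e^{-\theta_1k}$.

Given $u$, take the least $k$ with $3f(e^{-\theta_2k})\le u$. Then $k\sim\theta_2^{-1}\log(1/u)$ as $u\to0$, and any $\alpha\in(\theta_1/\theta_2,1)$ will serve. ∎

Since $1-f(u)\le(1-u)^2$, Theorems 5.1, 5.2, and 6.1 determine the worst case for the $\Gamma$-rule, up to constants, at both ends of the scale.

**COROLLARY 6.1.** For $0<u<1$,
$$f(u)\le w_\Gamma(u)\le3f(u),\qquad \frac{(1-u)^2}{12}\le1-w_\Gamma(u)\le(1-u)^2 .$$

**REMARKS.** We do not know whether $w_\Gamma=f$. Theorem 6.1 concerns indices in the sense of Definition 1.1, and says nothing about rules that also consult the current fortune.

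## 7. Large Fortunes; One Arm Known

In this section the arms are fixed. When one of them is known and favorable, the logarithmic factor disappears as $k\to\infty$.

**THEOREM 7.1.** Suppose arm $1$ has a known success probability $\lambda\in(\tfrac12,1)$, and put $\beta=\log\{\lambda/(1-\lambda)\}$.

(i) If $\Gamma(R^i)\le\beta$ for all $i$, then pulling arm $1$ throughout is optimal for every $k$ and $G$.

(ii) If $G=\infty$, then for arbitrary $R^2,\dots,R^K$,
$$\lim_{k\to\infty}e^{\beta k}\Psi^*=\lim_{k\to\infty}e^{\beta k}\Psi_\Gamma=\prod_{i=2}^KV(\beta,R^i).$$
The limit is less than $1$ exactly when some $\Gamma(R^i)$ exceeds $\beta$. If $R^i([0,\lambda])>0$ for every $i$, the limit is positive, and so $\Psi_\Gamma/\Psi^*\to1$.

**PROOF.** (i) Here $\Phi(\beta)=1$, and the right side of (3.1) at $\theta=\beta$ is the ruin probability of arm $1$.

(ii) From time $T(\beta)$ on, the $\Gamma$-rule pulls only arm $1$, whose ruin probability from fortune $x$ is $e^{-\beta x}$. Theorem 3.1 and Lemmas 5.2 and 5.3 therefore give
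$$\Phi(\beta)\le e^{\beta k}\Psi^*\le e^{\beta k}\Psi_\Gamma\le\int_\beta^\infty ke^{-(\theta-\beta)k}\Phi(\theta)\,d\theta+\sum_i\int_{(\beta,\infty)}e^{-(\theta-\beta)k}\,\nu^i(d\theta). \tag{7.1}$$
The first integral tends to $\Phi(\beta)$ by right continuity. The measures $\nu^i$ are finite and do not depend on $k$, so the other integrals tend to $0$. Also $V(\beta,R^1)=1$. The remaining assertions follow from Lemma 2.1. ∎

Without a known arm, the same calculation shows that a rich gambler who follows the $\Gamma$-rule is, in the limit, ruined only when no arm is favorable.

**THEOREM 7.2.** If $G=\infty$, then $\Psi^*$ and $\Psi_\Gamma$ both tend to $\prod_iR^i([0,\tfrac12])$ as $k\to\infty$.

**PROOF.** The inequalities (7.1) hold with $\beta=0$ and with $\Phi(0+)$ on the left, so both probabilities tend to $\Phi(0+)$. For a single arm, (2.4) and Theorem 3.1 give
$$P(b\le0)\le V(0+)\le Ee^{-k(b\vee0)}\qquad\text{for every }k .$$
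Hence $V(0+)=P(b\le0)$. ∎

**REMARKS.** For $K=2$ and $G=\infty$, Theorem 7.1 settles, for every prior $R$, whether the unknown arm can improve on the known one. It can do so from some fortune if and only if $\Gamma(R)>\beta$, and then it can do so from all large fortunes.

Berry and Fristedt (1980a, Sections 4–6) obtained a separate criterion for each of their three classes of priors. In their notation these are $Ev(\rho)>v(\lambda)$, $E(\rho\mid\rho\ne\lambda)>(2\lambda-1)/\lambda$, and $r>r^*$. All three are instances of $\Gamma(R)>\beta$. The corresponding stopping times in Definition 1.2 are truncations of the following rules, respectively:

1. Stop at the first failure.
2. Stop if the first pull fails, and otherwise continue.
3. Stop when the net loss first equals one.

## References

Aumann, R. J. and R. Serrano (2008). An economic index of riskiness. *Journal of Political Economy* **116** 810–836.

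Berry, D. A. and B. Fristedt (1980a). Two-armed bandits with a goal, I. One arm known. *Advances in Applied Probability* **12** 775–798.

Berry, D. A. and B. Fristedt (1980b). Two-armed bandits with a goal, II. Dependent arms. *Advances in Applied Probability* **12** 958–971.

Denardo, E. V., H. Park, and U. G. Rothblum (2007). Risk-sensitive and risk-neutral multiarmed bandits. *Mathematics of Operations Research* **32** 374–394.

Gittins, J. C. and D. M. Jones (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics* (J. Gani et al., eds.) 241–266. North-Holland, Amsterdam.

Goel, A., S. Khanna, and B. Null (2009). The ratio index for budgeted learning, with applications. *Proceedings of the Twentieth ACM–SIAM Symposium on Discrete Algorithms.* arXiv:0810.0558.

Perotto, F. S., M. Bourgais, B. C. Silva, and L. Vercouter (2019). Open problem: Risk of ruin in multiarmed bandits. *Proceedings of the Thirty-Second Conference on Learning Theory.*

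Riou, C., J. Honda, and M. Sugiyama (2022). The survival bandit problem. arXiv:2206.03019.

Weber, R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability* **2** 1024–1033.

Whittle, P. (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B* **42** 143–149.

Whittle, P. (1988). Restless bandits: activity allocation in a changing world. *Journal of Applied Probability* **25A** 287–298.
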